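# Generalized MIS with Disjunctions of Thresholds Needs Polynomially Many CONGEST Rounds, Even in Linear Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized maximal independent set (GMIS) problem of Kuhn and Zheng, each hyperedge limits how many of its nodes may be selected. We ask what happens when a hyperedge may impose any downward-closed constraint, known only to the processor that represents it. The problem remains greedy, and it has an $O(\log^2 n)$-round randomized LOCAL algorithm. Is linearity of the hypergraph enough to make it easy in the CONGEST model as well?

We show that it is not. Even if every constraint is a polynomial-size conjunction of disjunctions of thresholds, randomized algorithms need $\tilde\Omega(n^{1/24})$ rounds on linear hypergraphs of constant diameter. If the constraints may be exponentially large, a polynomial lower bound holds even for messages of $2^{n^{1/4}}$ bits.

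We then give a randomized $O(\Delta\log^5 n)$-round CONGEST algorithm for arbitrary downward-closed constraints on linear hypergraphs of maximum degree $\Delta$ and any dimension. By our lower bound, the exponent of $\Delta$ cannot be reduced below $1/8$. Finally, for arbitrary downward-closed constraints on general hypergraphs, we show that the randomized CONGEST complexity is $\tilde\Theta(\sqrt n)$.

**Keywords.** Generalized maximal independent set, linear hypergraph, CONGEST model, lower bound.

## 1 Introduction

A hyperedge describes a group of participants who share a restriction. In the hypergraph maximal independent set (MIS) problem, the restriction is that they cannot all be selected. Kuhn and Zheng [11] proposed a more flexible version, GMIS, in which at most $t_e$ nodes of a hyperedge $e$ can be selected. They studied both problems in *linear* hypergraphs, where two hyperedges share at most one node. There they obtained poly-logarithmic CONGEST algorithms for MIS in every dimension, and for GMIS in constant dimension.

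In their model each hyperedge is a processor. Such a processor could just as well enforce a richer rule, for instance "at least one of these groups must stay within its quota". As long as subsets of allowed sets are allowed, the sequential greedy algorithm still finds a maximal solution. We call such a solution a *constrained maximal independent set (CMIS)*.

There is reason to hope that the form of the rule does not matter in a linear hypergraph. The hyperedges through a node are otherwise disjoint, so their reactions to a random sample of the other nodes are independent, whatever the rules are. This leads to our question: *does linearity alone permit a poly-logarithmic CONGEST algorithm for every kind of hyperedge constraint?*

**A Lower Bound for Linear Hypergraphs.** Our main result, Theorem 6, gives a negative answer. It suffices to give each hyperedge polynomially many clauses, each of which offers a choice among polynomially many thresholds. Then $\Omega(n^{1/24}/\log^{1/12}n)$ rounds are necessary. This holds when the network has diameter at most four, its topology is known to everyone, and a tenth of the nodes may be left undecided. The obstacle is the number of rounds of interaction: with constraints of exponential size, $\Omega(n^{1/48})$ rounds are needed even if every hyperedge broadcasts $2^{n^{1/4}}$ bits per round.

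Two difficulties arise in the proof. First, the algorithm may output any maximal solution, so all of them must be hard to find. Second, linearity lets an algorithm overload chosen hyperedges while hardly affecting the others, and it could use this freedom to reach a maximal solution early. We build instances in which *no* feasible set blocks more than a tenth of the nodes. Every maximal solution must therefore be large, and every large solution reveals the end of a long hidden chain.

**CMIS in Linear Hypergraphs.** The hard instances have large degree, and this is unavoidable. Theorem 9 computes a CMIS in $O(\Delta\log^5 n)$ rounds, with high probability, in every linear hypergraph of maximum degree $\Delta$. The dimension and the downward-closed constraints are arbitrary. Since the hard instances need $\Omega(\Delta^{1/8})$ rounds, a polynomial dependence on the degree is both necessary and sufficient, up to poly-logarithmic factors in $n$.

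**CMIS in General Hypergraphs.** Without linearity, and with no limit on the size of the constraints, our method gives a nearly exact answer. Theorem 10 places the randomized CONGEST complexity between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n\log^2 n)$.

## 2 Related Work

The algorithms of [11] build on the parallel algorithm of Łuczak and Szymańska [13] for MIS in linear hypergraphs. Kutten et al. [12] studied hypergraph MIS in the server-client model. They gave an $O(\log^2 n)$-round LOCAL algorithm and, among other results, an $\tilde O(\sqrt n)$-round CONGEST algorithm. Harris [9] improved the parallel bounds for fixed dimension, and Balliu et al. [4] studied the dependence on degree and dimension in the LOCAL model. These papers do not treat arbitrary hyperedge constraints.

Karp, Upfal and Wigderson [10] considered a single downward-closed family given by a membership oracle. They found a maximal member in $O(\sqrt n)$ rounds of queries. They also proved an $\tilde\Omega(n^{1/3})$ lower bound for polynomially many queries, using hidden sets with staggered capacities. We borrow the staggered capacities. Their lower bound does not transfer to our setting, because a hyperedge knows its whole constraint and could simply announce the hidden sets.

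Hiding a player's relevant input among identically distributed decoys is an established technique. We take it from Alon, Nisan, Raz and Weinstein [1]; see also [2, 3]. The round-by-round argument is in the spirit of pointer chasing [14]. Our contribution is a set of constraints under which the decoys block few nodes of any feasible solution, although no hyperedge knows which of its entries are decoys.

Exponential gaps between LOCAL and CONGEST are known for specially constructed locally checkable problems [5]. The gap here is for a maximality problem that the greedy algorithm solves in any order.

## 3 Model and Problem

Let $\mathcal H=(V,E)$ be a hypergraph with $n$ nodes. Its *dimension* is the largest size of a hyperedge. Its *maximum degree* $\Delta$ is the largest number of hyperedges through a node.

Each hyperedge $e$ has a *constraint* $\mathcal F_e\subseteq 2^e$ that contains $\emptyset$ and is closed under taking subsets. A set $I\subseteq V$ is *feasible* if $I\cap e\in\mathcal F_e$ for all $e$. Given a feasible $I$, a hyperedge $e$ *blocks* $v\in e\setminus I$ if $(I\cup\{v\})\cap e\notin\mathcal F_e$. A node is *undecided* if it is neither in $I$ nor blocked. A CMIS is a feasible set with no undecided nodes.

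A *threshold CNF* is a conjunction of *clauses*. Each clause is a disjunction of *conditions* of the form $|I\cap P|\le t$, with $P\subseteq e$ and $t\ge0$. GMIS uses a single condition with $P=e$.

We use the server-client model [11, 12]. Each node is a server, each hyperedge is a client, and each incidence is a link. Only client $e$ knows $\mathcal F_e$. In a synchronous round, each link carries $O(\log n)$ bits in each direction (CONGEST), or arbitrarily many bits (LOCAL). Each server must output whether it is in $I$. Our algorithms assume that $n$ and $\Delta$ are known. "With high probability" (w.h.p.) means with probability at least $1-1/n$.

Our lower bounds hold in a stronger model. In a *$b$-bit protocol* the hypergraph is public. In each round, all clients simultaneously write $b$ bits each on a public board. The output is a function of the board and of public randomness. Servers have no private input, so a server-client algorithm with $B$-bit messages yields a protocol with $b=n(B+1)$ and the same number of rounds. When the input is drawn from a fixed distribution, we may assume that the protocol is deterministic.

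For the upper bounds we use the network decomposition of Elkin and Neiman [8], in the form of [11, Lemma 1]. In $O(\log^2n)$ CONGEST rounds, w.h.p., it partitions $V$ into clusters and colors them with $O(\log n)$ colors, with two guarantees:

- Each cluster induces a subgraph of diameter $O(\log n)$ in the graph that joins nodes sharing a hyperedge.
- No hyperedge meets two clusters of the same color.

We process the colors in turn, and extend $I$ until the clusters of the current color have no undecided nodes. Blocked nodes stay blocked, so the result is a CMIS. A cluster can elect a leader, broadcast a value, or compute a minimum in $O(\log n)$ rounds. In the LOCAL model the leader can collect all relevant constraints, which gives an $O(\log^2 n)$-round algorithm exactly as for GMIS in [11].

A *$p$-sample* of a set contains each element independently with probability $p$. We write $\|\cdot\|$ for total variation distance. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the other parameters.

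## 4 Hiding a Chain of Secrets

Both lower bounds use the following input distribution. Let $X_0,\dots,X_d$ be independent random variables with finite ranges. Each of $m$ clients has a fixed *level* in $\{0,\dots,d\}$.

- The input of a client of level $0$ is a function of $X_0$.
- A client $e$ of level $i\ge1$ has a *secret* $z_e$, which is a function of $(X_{i-1},X_i)$ and has law $\nu_e$. Its input is a list of $M$ entries. The secret is placed at a uniformly random position, and the other entries are *decoys* drawn from $\nu_e$.

All positions and decoys are chosen independently of each other and of the $X_i$. A client is not told the position of its secret. The next lemma shows that the clients can uncover only one $X_i$ per round.

**Lemma 1.** *Let $\Pi$ be the board of a deterministic $d$-round $b$-bit protocol. The law of $(X_d,\Pi)$ is within total variation distance $md\sqrt{2db/M}$ of the law of a pair $(X_d,\Pi')$ in which $\Pi'$ is independent of $X_d$.*

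*Proof.* For a partial board $\pi$ and a client $e$ of positive level, let $C_e(\pi)$ be the set of lists on which $e$ would have written its messages in $\pi$. Given $X_0,\dots,X_d$, the lists are independent. Conditioning further on $\pi$ restricts each list to $C_e(\pi)$ and preserves independence.

The board can therefore be generated round by round, with each client drawing its next message independently from a distribution $K_e(\cdot\mid\pi,z_e)$. This is the law of the next message when the list is generated from $z_e$ and conditioned to lie in $C_e(\pi)$. If that event has probability zero, we define the distribution arbitrarily. Let $K_e(\cdot\mid\pi)$ be the *blind* version, in which the list is drawn from $\nu_e^M$ conditioned on $C_e(\pi)$.

Define $\Pi'$ by the same process, except that in round $r$ all clients of level at least $r$ use the blind version. By induction, the first $r$ rounds of $\Pi'$ are generated from $X_0,\dots,X_{r-1}$ and fresh randomness. In particular, $\Pi'$ is independent of $X_d$.

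Couple the two processes message by message, using the same $X_0,\dots,X_d$. The probability that they ever differ is at most the sum, over rounds $r$ and clients $e$ of level at least $r$, of

$$\mathbb E\,\|K_e(\cdot\mid\pi,z_e)-K_e(\cdot\mid\pi)\|,\tag{1}$$

where $\pi$ consists of the first $r-1$ rounds of $\Pi'$. Fix such $r$ and $e$, and drop the subscript $e$. The board $\pi$ depends only on variables $X_j$ with $j\le r-2$, so the secret is independent of $\pi$.

For a set $C$ of lists with positive probability, draw a list from $\nu^M$ conditioned on $C$, and let $\nu_C$ be the law of a uniformly chosen entry. The conditioned list has relative entropy $\ln(1/\nu^M(C))$ with respect to $\nu^M$. By superadditivity over coordinates and convexity, $\nu_C$ has at most a $1/M$ fraction of this relative entropy with respect to $\nu$. Pinsker's inequality gives

$$\|\nu_C-\nu\|\le\varepsilon(C):=\sqrt{\frac{\ln(1/\nu^M(C))}{2M}}.$$

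Now let $C=C_e(\pi)$, and partition it into sets $C_x$ according to the next message $x$. Draw a list conditioned on $C$. Let $z$ be a uniformly chosen entry and $x$ the resulting message. The joint law of $(z,x)$ can be written in two ways:

$$\nu_C(z)\,K(x\mid\pi,z)=K(x\mid\pi)\,\nu_{C_x}(z).$$

Compare both $\nu(z)K(x\mid\pi,z)$ and $\nu(z)K(x\mid\pi)$ with this law. By the triangle inequality and $C_x\subseteq C$,

$$\mathbb E_{z\sim\nu}\|K(\cdot\mid\pi,z)-K(\cdot\mid\pi)\|\le\|\nu-\nu_C\|+\mathbb E_x\|\nu_{C_x}-\nu\|\le2\,\mathbb E_x\,\varepsilon(C_x).$$

In $\Pi'$, client $e$ is blind in all rounds up to $r$. Hence $\nu^M(C_x)$ is the product of the conditional probabilities of its $r$ messages. Each message has entropy at most $b\ln2$, so $\mathbb E\ln(1/\nu^M(C_x))\le db$. By Jensen's inequality, (1) is at most $\sqrt{2db/M}$. There are at most $md$ such terms. ∎

From now on, $M=n^7b$. We will always have $m\le n^2$ and $d\le\sqrt n$, so the distance in Lemma 1 is $O(n^{-3/4})$.

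## 5 A Lower Bound for Linear Hypergraphs

### 5.1 The Construction

Fix integers $d,b\ge1$ and a prime $q\ge C_0d^{12}\ln(qb)$, where $C_0$ is a large absolute constant. Put $n=q^2$ and

$$\mu=\frac1{10d},\qquad \beta=\frac{\mu^4}{20000\,d},\qquad h=\frac{200}{\beta\mu^2},\qquad \rho_i=5i\mu .$$

Thus $\rho_0=0$ and $\rho_d=1/2$. We also use three expected set sizes,

$$N=\beta n,\qquad a=\beta q,\qquad s=\beta^2q.$$

For large enough $C_0$, we have

$$\mu^2s\ge100\ln(nM)\qquad\text{and}\qquad dh+1\le q.\tag{2}$$

The nodes are the points of the affine plane $\mathbb F_q^2$. The hyperedges are the lines of $dh+1$ parallel classes. One class has level $0$, and $h$ classes have level $i$ for each $i=1,\dots,d$. This hypergraph is linear, has at most $n$ hyperedges, and has degree $dh+1=O(d^8)$. Lines from different classes meet, so the server-client network has diameter at most four.

Let $X_0,\dots,X_d$ be independent $\beta$-samples of $V$. A line $e$ of level $0$ has the constraint $|I\cap X_0\cap e|\le0$.

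A line $e$ of level $i\ge1$ has the secret $(X_{i-1}\cap e,\,X_i\cap e)$. As in Section 4, it receives a list $(A_c,B_c)_{c\in[M]}$. We write $*$ for the position of the secret, so that $A_*=X_{i-1}\cap e$ and $B_*=X_i\cap e$. Viewed on its own, the list consists of $2M$ independent $\beta$-samples of $e$. The constraint of $e$ is the conjunction of the following clauses.

- **Clause $c$**, for each $c\in[M]$: there is $c'\ne c$ with $|I\cap B_c\cap A_{c'}|\le(\rho_{i-1}+3\mu)s$.
- **The anchor clause:** there is $c'\in[M]$ with $|I\cap A_{c'}|\le(\rho_{i-1}+2\mu)a$.

This is a threshold CNF with $M^2$ conditions. It is determined by the list alone.

The idea is as follows. Suppose the previous level keeps the density of $I$ on $X_{i-1}$ at most $\rho_{i-1}$. Then a decoy clause $c\ne *$ is usually satisfied with room to spare, by the choice $c'=*$. Clause $*$ is the only one that cannot make this choice. Its alternatives are random subsets of $X_i$, so together the lines of level $i$ limit the density on $X_i$. An algorithm can still overload $A_*$ on a few lines and bring their decoy clauses into play. The anchor clause ensures that even then some entry takes over the role of $A_*$.

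### 5.2 The Analysis

We begin with two sampling statements. Both must hold for all subsets simultaneously, since the algorithm chooses $I$ after seeing the input. Put $k=4q/\mu^2$, which is an integer.

**Lemma 2.** *With probability $1-o(1)$, the following holds for all $i$ and all $J\subseteq X_i$. Fewer than $k$ hyperedges $e$ have $|J\cap e|>|J|/q+\mu a$, and fewer than $k$ have $|J\cap e|<|J|/q-\mu a$.*

*Proof.* Fix a set $E'$ of $k$ lines. Let $g(v)$ be the number of these lines through $v$, minus $k/q$. By linearity,

$$\sum_v g(v)^2\le kq+k(k-1)-k^2\le kq.$$

By Cauchy–Schwarz, $\sum_{v\in X_i}|g(v)|$ has mean at most $\beta q\sqrt{kq}=a\sqrt{kq}$. By Hoeffding's inequality, it exceeds $2a\sqrt{kq}=k\mu a$ with probability at most $\exp(-2a^2)=\exp(-2qs)$.

By (2), there are at most $(d+1)n^k\le\exp(qs)$ choices of $i$ and $E'$. So with probability $1-o(1)$, for all these choices and all $J\subseteq X_i$,

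$$\Big|\sum_{e\in E'}\big(|J\cap e|-|J|/q\big)\Big|=\Big|\sum_{v\in J}g(v)\Big|\le k\mu a .$$

This excludes $k$ lines that all deviate by more than $\mu a$ in the same direction. ∎

For sets $P\subseteq Y'$, call the pair $(P,Y')$ *skewed for $J$* if $\big||J\cap P|-\beta|J\cap Y'|\big|\ge\mu s/2$.

**Lemma 3.** *Let $|Y|\le y$. Let $Y_1,\dots,Y_t\subseteq Y$ each have size at most $2a$, where $t\le nM$. Let $P_1,\dots,P_t$ be independent $\beta$-samples of these sets. With probability at least $1-\exp(-y)$, for every $J$ there are at most $80y/(\mu^2s)$ indices $j$ for which $(P_j,Y_j)$ is skewed.*

*Proof.* It suffices to consider $J\subseteq Y$. For fixed $J$, the variable $|J\cap P_j|$ is binomial with mean at most $2s$. By Bernstein's inequality, the pair is skewed with probability at most $2\exp(-\mu^2s/20)$, independently for each $j$. Let $K=\lceil80y/(\mu^2s)\rceil$. By (2), the probability that some $J$ has $K$ skewed pairs is at most

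$$2^y\big(2t\exp(-\mu^2s/20)\big)^K\le2^y\exp(-K\mu^2s/40)\le\exp(-y).\qquad∎$$

Call an instance *typical* if it has the following properties.

- **(a)** Every $X_i$ has size between $3N/4$ and $2N$. In every list, all $A_c$ and $B_c$ have size at most $2a$, and all $B_c\cap A_{c'}$ have size at most $2s$.
- **(b)** The conclusion of Lemma 2 holds.
- **(c)** For each $i\ge1$ and each $I\subseteq V$, at most $160N/(\mu^2s)$ choices of a level-$i$ line and an index $c\ne*$ make $(B_*\cap A_c,\,B_*)$ skewed for $I$.
- **(d)** The same bound holds for the pairs $(B_c\cap A_*,\,A_*)$.
- **(e)** For each list, each $c'$ and each $I\subseteq V$, at most $160a/(\mu^2s)$ indices $c\ne c'$ make $(B_c\cap A_{c'},\,A_{c'})$ skewed for $I$.

The instance is typical with probability $1-o(1)$. Property (a) follows from Chernoff bounds and (2). For (c) and (d), condition on the positions of the secrets and on sets $X_0,\dots,X_d$ that obey the size bounds in (a). The decoys remain independent, so Lemma 3 applies with $y=2N$ and with $Y=X_i$ or $Y=X_{i-1}$, respectively. For (e), condition only on $A_{c'}$ and apply Lemma 3 with $y=2a$. These applications fail with total probability at most $2d\exp(-2N)+nM\exp(-2a)=o(1)$.

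The next lemma shows that the true clauses enforce the staggered capacities.

**Lemma 4.** *In a typical instance, every feasible $I$ satisfies $|I\cap X_i|\le\rho_iN$ for all $i$.*

*Proof.* The lines of level $0$ cover $V$, which settles $i=0$. Suppose that $i\ge1$ and $|I\cap X_i|>\rho_iN$. By (b), at least $hq-k$ lines of level $i$ satisfy

$$|I\cap B_*|\ge(\rho_i-\mu)a=(\rho_{i-1}+4\mu)a.$$

On each of them, clause $*$ provides an index $c\ne*$ with

$$|I\cap B_*\cap A_c|\le(\rho_{i-1}+3\mu)s\le\beta|I\cap B_*|-\mu s.$$

So each of these lines contributes a skewed pair. Since $N/s=q/\beta$, property (c) gives

$$hq\le k+\frac{160q}{\beta\mu^2}\le\frac{164q}{\beta\mu^2},$$

contrary to the choice of $h$. ∎

The following key lemma shows that an algorithm cannot get stuck early, however it chooses its solution.

**Lemma 5.** *In a typical instance, every feasible set blocks at most $n/10$ nodes.*

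*Proof.* Fix a feasible $I$. Say that a clause blocks $v$ if $I\cup\{v\}$ violates it. Suppose $I$ satisfies a condition $|I\cap P|\le t$ of some clause. Then that clause blocks only nodes of $P$, and it blocks no node if $|I\cap P|\le t-1$. In particular, each numbered clause blocks at most $2s$ nodes, and each anchor clause blocks at most $2a$ nodes.

Level $0$ blocks only the nodes of $X_0$, of which there are at most $2N$. Fix a level $i\ge1$. Call a line of this level *light* if $|I\cap A_*|\le(\rho_{i-1}+\mu)a$, and *heavy* otherwise. By Lemma 4 and (b), fewer than $k$ lines are heavy.

**Claim 5.1.** *The light lines together block at most $2N+320N/\mu^2$ nodes.*

On a light line the anchor clause blocks nothing, because its condition for $c'=*$ has slack at least $\mu a\ge1$. Clause $*$ blocks only nodes of $X_i$, which accounts for at most $2N$ nodes over all lines. If a clause $c\ne*$ blocks a node, then

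$$|I\cap B_c\cap A_*|>(\rho_{i-1}+3\mu)s-1\ge\beta|I\cap A_*|+\mu s/2.$$

By (d), at most $160N/(\mu^2s)$ clauses of this level do so. Each blocks at most $2s$ nodes, which proves the claim.

**Claim 5.2.** *Each heavy line blocks at most $324a/\mu^2$ nodes.*

Since $I$ satisfies the anchor clause, some $c'$ has $|I\cap A_{c'}|\le(\rho_{i-1}+2\mu)a$. The anchor clause and clause $c'$ together block at most $2a+2s\le4a$ nodes. If a clause $c\ne c'$ blocks a node, then, as $\mu s\ge2$,

$$|I\cap B_c\cap A_{c'}|>(\rho_{i-1}+3\mu)s-1\ge\beta|I\cap A_{c'}|+\mu s/2.$$

By (e), there are at most $160a/(\mu^2s)$ such clauses. They block at most $320a/\mu^2$ nodes, which proves the claim.

Since $qa=N$, the number of nodes blocked by level $i$ is at most

$$2N+\frac{320N}{\mu^2}+\frac{4q}{\mu^2}\cdot\frac{324a}{\mu^2}\le\frac{1400N}{\mu^4}.$$

Over all levels, including level $0$, the total is at most $2000\,dN/\mu^4=n/10$. ∎

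We can now combine these lemmas with Lemma 1.

**Theorem 6.** *There is a constant $C_0$ with the following property. Let $d,b\ge1$ be integers and let $q\ge C_0d^{12}\ln(qb)$ be prime. Then there are a linear hypergraph and a distribution of threshold CNFs on its hyperedges such that:*

- *the hypergraph has $n=q^2$ nodes, degree $\Delta=O(d^8)$, and server-client diameter at most four;*
- *each CNF has size polynomial in $n$ and $b$;*
- *every randomized $d$-round $b$-bit protocol has probability $o(1)$ of outputting a feasible set with at most $n/10$ undecided nodes.*

*In particular, computing a CMIS for polynomial-size threshold CNFs on linear hypergraphs requires $\Omega(n^{1/24}/\log^{1/12}n)$ CONGEST rounds. On these instances the number of rounds is also $\Omega(\Delta^{1/8})$.*

*Proof.* Suppose the instance is typical and the protocol succeeds with output $I$. Let $D=V\setminus I$. Lemma 5 gives $|D|\le n/5$. Lemma 4 and (a) give $|D\cap X_d|\ge3N/4-N/2=N/4$.

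Now compute $D$ from a board that is independent of $X_d$. For each fixed $D$ with $|D|\le n/5$, the variable $|D\cap X_d|$ is binomial with mean at most $N/5$. It reaches $N/4$ with probability $\exp(-\Omega(N))$. By Lemma 1, the two inequalities above hold together with probability $o(1)$ in the real execution as well. The instance is typical with probability $1-o(1)$, so the success probability is $o(1)$.

For CONGEST, take $b=O(n\log n)$ and the largest permitted $d$. ∎

Taking $b=\lceil 2^{n^{1/4}}\rceil$, or this value times any fixed polynomial in $n$, gives the $\Omega(n^{1/48})$ bound stated in the introduction.

## 6 Computing a CMIS in Linear Hypergraphs

### 6.1 The Algorithm

By Section 3, it suffices to handle one cluster. Let $I$ be the current feasible set, and let $U$ be the set of undecided nodes of the cluster. Call $Z\subseteq e\cap U$ *admissible for $e$* if $(I\cup Z)\cap e\in\mathcal F_e$. In the rest of this section we restrict all hyperedges to $U$. Servers simulate additional unconstrained singleton hyperedges, so that every node lies in exactly $\Delta\ge2$ hyperedges.

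The basic operation is $\mathrm{Scan}_e(S,Y)$, for $S,Y\subseteq e$. Client $e$ visits the nodes of $S$ in a fixed order, starting with no kept nodes. It *rejects* $v$ if $v$ together with the kept nodes is inadmissible. Otherwise it *keeps* $v$ if $v\in Y$, and passes over it if not. Thus a node can be rejected without belonging to $Y$. Moreover, whether $v$ is rejected does not depend on whether $v\in Y$.

An iteration tests samples of increasing density and sets aside the nodes that are rejected. If many nodes survive all tests, they can join $I$. If some test rejects many nodes, a few disjoint hyperedges can carry out their scans for real and block the nodes they reject. The other hyperedges then see only a sparser sample, which they have already tested in the preceding stage.

Set $L=\lceil\log_2n\rceil+1$ and $\gamma=1/(4L\Delta)$. Define $p_L=1$ and

$$p_j=1-(1-\gamma p_{j+1})^{\Delta-1}\qquad(0\le j<L).$$

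Then $p_j\le p_{j+1}/4$, so $p_0\le1/(4n)$.

**One iteration in a cluster.**

1. The leader broadcasts a uniformly random $\ell\in\{0,\dots,L\}$. Let $S_0=U$.
2. For $j=0,\dots,\min\{\ell,L-1\}$, perform stage $j$:
   - (i) Each hyperedge $e$ becomes *active* with probability $\gamma$. Independently, it draws a $p_{j+1}$-sample $Z_e$ of $e$.
   - (ii) Each hyperedge $f$ learns $Y_f=\{v\in f: v\in Z_e\text{ for some active }e\ne f\}$. It runs the *test* $\mathrm{Scan}_f(S_j\cap f,Y_f)$.
   - (iii) Let $R_e$ consist of the nodes of $S_j\cap e$ that no test rejected and that lie in no active hyperedge other than $e$.
   - (iv) Let $S_{j+1}$ consist of the nodes of $S_j$ that no test rejected and that lie in no active hyperedge.
   - (v) If $j=\ell$, each active $e$ runs $\mathrm{Scan}_e(R_e,Z_e)$, and the nodes it keeps join $I$.
3. If $\ell=L$, perform stage $L$. Each $f$ runs the test $\mathrm{Scan}_f(S_L\cap f,f)$. The set $S_{L+1}$ of nodes of $S_L$ that no test rejected joins $I$.
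4. Remove from $U$ the nodes that joined $I$ or are now blocked.

Each stage takes $O(1)$ rounds, so an iteration takes $O(\log n)$ rounds. Clients access their constraints only through membership tests.

### 6.2 The Analysis

**Lemma 7.** *The set $I$ stays feasible.*

*Proof.* Suppose $\ell<L$. If $f$ is active in stage $\ell$, then $R_e\cap f=\emptyset$ for every other active $e$. So the new nodes in $f$ are those that $f$ keeps in step (v), and they form an admissible set.

If $f$ is inactive, each new node of $f$ belongs to $S_\ell\cap Y_f$ and was not rejected by the test of $f$. That test therefore kept it. Hence the new nodes form a subset of an admissible set. The same argument, with $Y_f=f$, applies when $\ell=L$. ∎

**Lemma 8.** *In expectation, an iteration decides at least $|U|/(8L(L+1)\Delta)$ nodes.*

*Proof.* Imagine running all stages without step (v); this process does not depend on $\ell$. Let $t_j$ be the expected number of rejections by tests in stage $j$, counted with multiplicity. Let $\delta_j$ be the expected number of nodes decided when $\ell=j$. Let $\varphi_{e,j}(S)$ be the expected number of rejections in $\mathrm{Scan}_e(S,Y)$ when $Y$ is a $p_j$-sample of $e$.

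By linearity, no hyperedge other than $f$ contains two nodes of $f$. So in stage $j<L$, the set $Y_f$ is a $p_j$-sample of $f$ that is independent of $S_j$. Since also $p_L=1$, we have

$$t_j=\sum_e\mathbb E\,\varphi_{e,j}(S_j\cap e)\qquad(0\le j\le L).$$

An undecided node $v$ is rejected by $f$ only if $Y_f$ contains another node. Linearity gives $\sum_{f\ni v}(|f|-1)\le n$, so $t_0\le np_0|U|\le|U|/4$.

We next show that $R_e$ does not depend on the random choices of $e$ in the same stage. Those choices do not affect $Y_e$. If $f\ne e$ contains a node $v\in e$, then by linearity they affect $Y_f$ only at $v$. This has no effect on whether $f$ rejects $v$. They also do not affect which other hyperedges are active.

The set $S_{j+1}\cap e$ equals $R_e$ if $e$ is inactive, and is empty otherwise. Therefore

$$t_{j+1}=(1-\gamma)\sum_e\mathbb E\,\varphi_{e,j+1}(R_e).$$

If $\ell=j<L$, every node rejected in step (v) becomes blocked. The sets $R_e$ of the active hyperedges are disjoint, so the same independence gives

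$$\delta_j\ge\gamma\sum_e\mathbb E\,\varphi_{e,j+1}(R_e)\ge\gamma\,t_{j+1}.$$

Finally, $\delta_L\ge\mathbb E|S_{L+1}|$. Each node of $U$ reaches $S_{L+1}$, is rejected by a test, or lies in an active hyperedge in some stage. Hence

$$|U|\le\mathbb E|S_{L+1}|+\sum_{j=0}^Lt_j+L\gamma\Delta|U|\le\frac1\gamma\sum_{j=0}^L\delta_j+\frac{|U|}2 .$$

So the average of the $\delta_j$ is at least $\gamma|U|/(2(L+1))$, as claimed. ∎

By Lemma 8 and Markov's inequality, $O(\Delta\log^3n)$ iterations empty $U$ except with probability $n^{-3}$. Each iteration takes $O(\log n)$ rounds, and there are $O(\log n)$ colors. A union bound over the clusters gives the following theorem.

**Theorem 9.** *For arbitrary downward-closed constraints on a linear hypergraph of maximum degree $\Delta$, a CMIS can be computed in $O(\Delta\log^5n)$ CONGEST rounds, w.h.p.*

## 7 CMIS in General Hypergraphs

### 7.1 The Construction

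Without linearity, many clients can check the same set of nodes, and the effect of the decoys can be removed completely. The constraints below are built from random monotone DNFs, in the style of [6, 15].

Let $w=\lceil\sqrt{n\ln(n^2M)}\,\rceil$ and $d=\lfloor n/(2w)\rfloor-1$. Assume that $n/\log(nb)$ exceeds a large constant, so that $d\ge1$. Put $u_i=n-iw$, and note that $(d+1)w\le n/2\le u_{d+1}$.

For $0\le i\le d$, let $X_i$ be a random *family* of subsets of $V$. It contains each $w$-element subset independently with probability $2n/\binom{u_i}{w}$. This number is at most one, since $\binom{u_i}w\ge2^w\ge2n$. The families are independent. Say that a set $D$ *meets* a family if $D$ contains one of its members as a subset.

All hyperedges equal $V$. There is one client of level $0$, and it allows $I$ if $V\setminus I$ meets $X_0$. Each level $i\ge1$ has $n$ clients, all with the secret $(X_{i-1},X_i)$. Such a client allows $I$ if $V\setminus I$ meets both families of some entry in its list. The empty set is always allowed.

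If repeated hyperedges are unwanted, add $2\lceil\log_2n\rceil$ unconstrained nodes and give each hyperedge a different subset of them.

### 7.2 The Analysis

**Theorem 10.** *Consider CMIS with arbitrary downward-closed constraints on general hypergraphs. If $n/\log(nb)$ exceeds a sufficiently large constant, every $b$-bit protocol with success probability at least $1/2$ needs $\Omega(\sqrt{n/\log(nb)})$ rounds. Conversely, $O(\sqrt n\log^2n)$ CONGEST rounds suffice, w.h.p.*

*Proof.* A fixed set of at least $u_i$ nodes fails to meet $X_i$ with probability at most $\exp(-2n)$. So with probability $1-o(1)$:

> (A) For every $i$, every set of at least $u_i$ nodes meets $X_i$.

A fixed set of at most $u_{i+1}$ nodes meets $X_i$ with probability at most

$$2n\binom{u_{i+1}}w\Big/\binom{u_i}w\le2n\exp(-w^2/n)\le\frac2{nM}.\tag{3}$$

The first family of a level-$i$ decoy is distributed as $X_{i-1}$. Fix a set $D$ with $|D|\le u_i$. By (3), a given client of level $i$ has a decoy whose first family $D$ meets with probability at most $2/n$. These events are independent for the $n$ clients. Since $d\,2^n(2/n)^n=o(1)$, with probability $1-o(1)$:

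> (B) For every $i\ge1$ and every $D$ with $|D|\le u_i$, some client of level $i$ has no decoy whose first family $D$ meets.

Under (A) and (B), a set $I$ is feasible if and only if $D=V\setminus I$ meets every $X_i$. The "if" direction uses the secrets. For the converse, level $0$ is immediate. For $i\ge1$, use (A) if $|D|\ge u_i$. Otherwise, the client given by (B) can allow $I$ only through its secret.

If $I$ is maximal, $D$ is therefore a union of one member from each $X_i$. So $|D|\le(d+1)w\le u_{d+1}$, and $D$ meets $X_d$. By (3), this has probability at most $2/(nM)$ when $D$ is independent of $X_d$. By Lemma 1, a $d$-round protocol succeeds with probability $o(1)$.

For the upper bound we use the random-prefix method of [10], which was applied to distributed hypergraph MIS in [12]. Within a cluster, the $u$ undecided nodes draw random $O(\log n)$-bit priorities, which are distinct w.h.p. Each client finds the first priority at which adding the prefix to $I$ would violate its constraint. The cluster computes the minimum of these values, adds the longest feasible prefix, and discards the blocked nodes. This takes $O(\log n)$ rounds.

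Suppose fewer than $\sqrt u/2$ nodes are decided. Then for some $1\le j<\sqrt u/2$, the first $j$ nodes are feasible and block fewer than $\sqrt u/2$ nodes, yet they block node $j+1$. For each $j$, this has probability at most $(\sqrt u/2)/(u-j)\le1/\sqrt u$.

So with probability at least $1/2$, at least $\sqrt u/2$ nodes are decided, which decreases $\sqrt u$ by at least $1/4$. Hence $O(\sqrt n)$ repetitions finish all clusters of one color, w.h.p. Summing over the colors gives the bound. ∎

## 8 Summary and Discussion

Linearity alone does not make hyperedge constraints easy to handle with small messages. Polynomial-size threshold CNFs already require polynomially many CONGEST rounds in linear hypergraphs. On the other hand, all downward-closed constraints can be handled in poly-logarithmic time when a linear hypergraph has poly-logarithmic degree. For general hypergraphs and unrestricted constraints, the complexity is $\tilde\Theta(\sqrt n)$.

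We have not determined the exponents for linear hypergraphs. The exponent of $n$ lies between $1/24$ and $1/2$, and that of $\Delta$ lies between $1/8$ and $1$.

Our lower bound uses clauses with polynomially many alternatives, so it does not apply to plain GMIS. It also needs each constraint to be longer than what its client can transmit. It would be interesting to know whether the problem stays hard in CONGEST when each constraint has a description of length nearly linear in the size of its hyperedge. Such a bound would probably have to exploit a bottleneck in the network, since lower bounds for explicit problems in the congested clique face circuit-complexity barriers [7].

## References

[1] N. Alon, N. Nisan, R. Raz, O. Weinstein. Welfare maximization with limited interaction. FOCS 2015.

[2] S. Assadi, S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. SODA 2018. arXiv:1801.02793.

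[3] S. Assadi, G. Kol, Z. Zhang. Rounds vs communication tradeoffs for maximal independent sets. FOCS 2022. arXiv:2209.09049.

[4] A. Balliu, S. Brandt, F. Kuhn, D. Olivetti. Distributed maximal matching and maximal independent set on hypergraphs. SODA 2023. arXiv:2211.01945.

[5] A. Balliu, K. Censor-Hillel, Y. Maus, D. Olivetti, J. Suomela. Locally checkable labelings with small messages. DISC 2021. arXiv:2105.05574.

[6] M. Ben-Or, N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. FOCS 1985.

[7] A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. PODC 2014.

[8] M. Elkin, O. Neiman. Distributed strong diameter network decomposition. PODC 2016.

[9] D. G. Harris. Derandomized concentration bounds for polynomials, and hypergraph maximal independent set. ACM Transactions on Algorithms 15, 2019.

[10] R. M. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. Journal of Computer and System Sciences 36, 1988.

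[11] F. Kuhn, C. Zheng. Efficient distributed computation of MIS and generalized MIS in linear hypergraphs. arXiv:1805.03357, 2018.

[12] S. Kutten, D. Nanongkai, G. Pandurangan, P. Robinson. Distributed symmetry breaking in hypergraphs. DISC 2014. arXiv:1405.1649.

[13] T. Łuczak, E. Szymańska. A parallel randomized algorithm for finding a maximal independent set in a linear hypergraph. Journal of Algorithms 25, 1997.

[14] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing 22, 1993.

[15] M. Talagrand. How much are increasing sets positively correlated? Combinatorica 16, 1996.
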